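\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{The sharp convergence rate of lagged random walk sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A lagged random walk with jump parameter $r$ is known to have stationary probabilities proportional to degree plus $r$. We determine how fast they are reached. If no subgraph has more than $k$ edges per node, where $k\geq 3$, then $t$ steps multiply the $\chi^2$-divergence from equilibrium by at most $\{k/(k+r)\}^t$. This holds for every backtracking weight, whatever the number of nodes, the largest degree or the connectivity of the graph. For integer $k$ the factor is best possible at every $t$, and no longer memory can improve it. The same asymptotic rate holds for $k=2$ and fails for $k=1$. For walks with any fixed number of lags we prove geometric convergence with constants free of the size of the graph. Finite-sample bias and variance bounds for the estimators of graph totals follow.
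\end{abstract}

\noindent \emph{Key words:} random jump, non-backtracking walk, burn-in, subgraph density, higher-order Markov chain

\section{Introduction}

Consider a simple undirected graph $G=(U,A)$ with $N$ nodes and $R$ edges. Write $a_{ij}$ for the adjacency indicator, $\nu_h$ for the set of neighbours of $h$, $d_h=|\nu_h|$ for its degree and $\bar d=2R/N$ for the mean degree. The \emph{lagged random walk (LRW)} of Zhang (2021) has two parameters, $r>0$ and $w\in[0,1]$. From node $h$ it jumps to a uniformly chosen node with probability $r/(d_h+r)$. Otherwise it follows an edge, where the chance of returning to the preceding node is scaled by $w$. Lemma 1 of that paper identifies the equilibrium probabilities of one state and of two successive states as
\begin{equation} \label{pi}
\pi_h=\frac{d_h+r}{Z} \qquad\text{and}\qquad \pi_{ih}=\frac{a_{ih}+r/N}{Z}, \qquad\text{where } Z=2R+rN .
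\end{equation}

Estimators based on \eqref{pi} presume that the walk is at equilibrium, so a sampler needs to know how long to wait. Zhang (2021) studies this by simulation and leaves the theory open. The elementary bound, which waits for a jump at the least favourable node, gives a waiting time of order $\max_h d_h/r$. This says little about a network with hubs.

We show that the relevant quantity is different. Say that $G$ has \emph{density at most $k$} if every $M\subseteq U$ spans at most $k|M|$ edges. For instance, a planar graph has density at most 3. A graph grown by attaching each new node to at most $k$ old ones, as in preferential attachment, has density at most $k$. In neither case are the degrees bounded. Every graph has density at most its arboricity, and at most $\sqrt{R/2}$. Our main result is that LRW converges to \eqref{pi} at the rate
\begin{equation} \label{rho}
\rho=\sqrt{\frac{k}{k+r}} ,
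\end{equation}
with leading constant one, for all $k\geq3$, $r$ and $w$. In particular, a walk started at a uniformly chosen node needs a burn-in that does not grow with $N$.

Earlier results treat jumps and lags separately. For $w=1$, where the walk is a reversible Markov chain, Avrachenkov et al.\ (2010) and Avrachenkov and Bogdanov (2018) ask when jumps enlarge the spectral gap. Without jumps, Alon et al.\ (2007) find the rate of the non-backtracking walk in regular graphs, and Anantharaman (2017) relates it to the spectral gap of the simple walk in irregular graphs. Diaconis and Miclo (2013) study the spectra of second-order chains, while Neal (2004) and Lee et al.\ (2012) compare asymptotic variances. Zhang (2022) extends \eqref{pi} to a lagged Metropolis--Hastings walk. Closest in spirit is the work of Eden et al.\ (2019), who use a bound on the arboricity to sample an edge almost uniformly by short walks with rejection, at a cost that involves powers of $\log N$.

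In Section \ref{sampling} we prove the rate \eqref{rho} and then treat walks with more lags. Section \ref{estimation} gives the consequences for estimation. The examples in Section \ref{illustration} show that the results are sharp, and Section \ref{remark} lists what remains open.

\section{LRW sampling} \label{sampling}

The probability that LRW moves to $X_{t+1}=j$, given $(X_{t-1},X_t)=(i,h)$, can be written as
\begin{equation} \label{LRW}
p(j\mid i,h)=\frac{a_{hj}+r/N}{d_h+r}-b_h\,a_{hi}\,a_{hj}\Big(\mathbb I(i=j)-\frac1{d_h}\Big),
\qquad b_h=\frac{(1-w)\,d_h}{(d_h-1)(d_h+r)} ,
\end{equation}
where the second term is omitted, and $b_h=0$, if $d_h\leq1$. This is equation (2) of Zhang (2021) rearranged. Note that
\[
0\leq b_h\leq b\coloneqq \frac{2}{2+r} .
\]
Unless stated otherwise, the walk starts with no preceding node, so that $X_1$ is drawn using only the first term of \eqref{LRW}.

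For a state or a sequence of states $Y$, whose distribution at equilibrium is $\pi_Y$, let
\[
\chi^2(Y)=\sum_y \frac{\{\Pr(Y=y)-\pi_Y(y)\}^2}{\pi_Y(y)} .
\]
The total variation distance between the two distributions is at most $\frac12\sqrt{\chi^2(Y)}$.

\subsection{Convergence to the stationary distribution}

Following Neal (2004), we split a step into a turn at the current node and a swap of the two coordinates. Give the real functions on $U\times U$ the inner product $\ip fg=\sum_{i,h}\pi_{ih}f(i,h)g(i,h)$ and the norm $\|\cdot\|$. Call $f$ a \emph{node function} if $f(i,h)$ depends only on $h$. Define
\begin{gather*}
Sf(i,h)=f(h,i), \qquad \Pi f(i,h)=\sum_{j\in U}\frac{a_{hj}+r/N}{d_h+r}f(j,h), \\
Bf(i,h)=b_h\,a_{hi}\Big(f(i,h)-\frac1{d_h}\sum_{j\in\nu_h}f(j,h)\Big),
\end{gather*}
with $Bf(i,h)=0$ if $d_h\leq1$. Then $S$ is self-adjoint with $S^2=I$, and $\Pi$ is the orthogonal projection onto the node functions. Since $\pi_{ih}$ is constant over $i\in\nu_h$, we have $B=\sum_h b_hQ_h$, where $Q_h$ is the orthogonal projection onto the functions that vanish outside $\nu_h\times\{h\}$ and sum to zero. The ranges of the $Q_h$ are orthogonal to each other and to the node functions. Hence, in the order of quadratic forms,
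\begin{equation} \label{B}
0\leq B\leq b\,(I-\Pi).
\end{equation}

Let $T=\Pi-B$ and $P=ST$. By \eqref{LRW}, $Tf(i,h)=\sum_j p(j\mid i,h)f(j,h)$. As $T$ is self-adjoint, $\pi_{ih}\,p(j\mid i,h)=\pi_{jh}\,p(i\mid j,h)$. Thus, if $\Pr(X_{t-1}=i,X_t=h)=\pi_{ih}f(i,h)$, then
\begin{equation} \label{evolve}
\Pr(X_t=h,X_{t+1}=j)=\sum_i \pi_{ih}f(i,h)\,p(j\mid i,h)=\pi_{hj}\,Pf(h,j).
\end{equation}
Taking $f\equiv1$ recovers \eqref{pi}. The operators $S$, $\Pi$ and $T$ are self-adjoint and fix the constants, so they preserve $H_0=\{f:\ip f1=0\}$. Our task is to bound the powers of $P$ on $H_0$.

The density enters only through the next lemma. Inequalities of this kind are familiar for sparse graphs; see Chiba and Nishizeki (1985) for the sum of minima, and Hayes (2006) and Bonnefont et al.\ (2015) for quadratic forms.

\begin{lemma} \label{lem:sparse}
If $G$ has density at most $k$, then for every $v>0$ and $g\in\mathbb R^U$,
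\[
\Big|\sum_{i,j\in U}a_{ij}g_ig_j\Big|\leq\sqrt{\frac{k}{k+v}}\,\sum_{i\in U}(d_i+v)g_i^2 .
\]
Moreover, $|\ip x{Sx}|\leq\rho\|x\|^2$ for every node function $x\in H_0$.
\end{lemma}

\begin{proof}
The set $M_\tau=\{i:g_i^2>\tau\}$ spans at most $k|M_\tau|$ edges. Integrating over $\tau>0$ gives $\sum_{(ij)\in A}\min(g_i^2,g_j^2)\leq k\sum_ig_i^2$. With $\eta=\sqrt{k/(k+v)}$,
\[
2|g_ig_j|\leq\eta\max(g_i^2,g_j^2)+\eta^{-1}\min(g_i^2,g_j^2)
=\eta(g_i^2+g_j^2)+(\eta^{-1}-\eta)\min(g_i^2,g_j^2).
\]
Summing over the edges and using $k(\eta^{-1}-\eta)=\eta v$ proves the first claim.

For any node function $x$,
\[
Z\ip x{Sx}=\sum_{i,j}a_{ij}x_ix_j+\frac rN\Big(\sum_ix_i\Big)^2
\qquad\text{and}\qquad Z\|x\|^2=\sum_i(d_i+r)x_i^2 .
\]
The first claim with $v=r$ gives $\ip x{Sx}\geq-\rho\|x\|^2$, and also $\ip x{Sx}\leq\rho\|x\|^2$ provided $\sum_ix_i=0$. For $x\in H_0$, apply the latter to $x-c$, where $c=\sum_ix_i/N$. We obtain $\ip x{Sx}+c^2\leq\rho(\|x\|^2+c^2)$, whence $\ip x{Sx}\leq\rho\|x\|^2$.
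\end{proof}

For $w=1$ this would suffice. For $w<1$ the sequence $\{X_t\}$ is not Markovian in general, and the operator $P$ that replaces it has norm one on $H_0$. We therefore construct another norm, in which every step contracts by $\rho$. The reduction to planes in the proof is the classical one for a pair of projections (Halmos, 1969).

\begin{lemma} \label{lem:V}
If $G$ has density at most $k$ and $k\geq3$, there is a positive definite self-adjoint operator $V$ on $H_0$ such that
\begin{itemize}
\item[(i)] $SVS=\rho^2V^{-1}$;
\item[(ii)] $\Pi\leq V\leq2I$;
\item[(iii)] $V+\Pi\geq b\,(I-\Pi)$;
\item[(iv)] $\ip x{V^{-1}x}=\|x\|^2$ for every node function $x\in H_0$.
\end{itemize}
\end{lemma}

\begin{proof}
The assumption $k\geq3$ is used in the form
\begin{equation} \label{three}
b=\frac2{2+r}\leq\frac2{2+3r/k}=\frac{2\rho^2}{3-\rho^2} .
\end{equation}
The operator $\Pi S$ is self-adjoint on the node functions in $H_0$. Let $\phi_1,\dots,\phi_{N-1}$ be an orthonormal basis of eigenfunctions, with eigenvalues $\lambda_1,\dots,\lambda_{N-1}$. By Lemma \ref{lem:sparse}, $|\lambda_l|\leq\rho<1$. Put $s_l=(1-\lambda_l^2)^{1/2}$ and $\psi_l=(S\phi_l-\lambda_l\phi_l)/s_l$. Then $\Pi\psi_l=0$, the $\psi_l$ are orthonormal, and $S\psi_l=s_l\phi_l-\lambda_l\psi_l$. So $H_0$ is the orthogonal sum of the planes spanned by $(\phi_l,\psi_l)$ and a remainder on which $\Pi=0$. Each summand is invariant under $S$ and $\Pi$, and we define $V$ on each separately.

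On the remainder take $V=\rho I$. Then (i) and (ii) are clear, and (iii) holds because $b\leq\rho^2\leq\rho$ by \eqref{three}.

On a plane, dropping the index $l$, we have the first two matrices below and define the third:
\[
S=\begin{pmatrix}\lambda&s\\ s&-\lambda\end{pmatrix},\qquad
\Pi=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
V=\begin{pmatrix}1+u^2&-\rho u\\-\rho u&\rho^2\end{pmatrix}.
\]
The number $u$ is chosen to make the trace of $SV$ vanish, that is,
\[
\lambda u^2-2s\rho u+\lambda(1-\rho^2)=0 .
\]
If $\lambda=0$, take $u=0$. Otherwise both roots are real, because $s^2\rho^2-\lambda^2(1-\rho^2)=\rho^2-\lambda^2\geq0$, and their product is $1-\rho^2$. In either case we can take $u^2\leq1-\rho^2$.

Now $\det V=\rho^2$ and $\det(SV)=-\rho^2$. The Cayley--Hamilton theorem gives $(SV)^2=\rho^2I$, which is (i). The quadratic form of $V$ is $y_1^2+(uy_1-\rho y_2)^2$ and its trace is at most 2, which gives positive definiteness and (ii). The matrix
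\[
V+\Pi-b(I-\Pi)=\begin{pmatrix}2+u^2&-\rho u\\-\rho u&\rho^2-b\end{pmatrix}
\]
has a positive first entry and determinant $2\rho^2-b(2+u^2)\geq2\rho^2-b(3-\rho^2)\geq0$ by \eqref{three}, which gives (iii). Finally, the first diagonal entry of $V^{-1}$ is $\rho^2/\det V=1$, which gives (iv).
\end{proof}

\begin{theorem} \label{thm:main}
Let $G$ have density at most $k$, where $k\geq3$. For any $r>0$, $w\in[0,1]$, any distribution of $X_0$, and all $t\geq0$ and $\ell\geq1$,
\begin{equation} \label{main}
\chi^2(X_t)\leq\Big(\frac k{k+r}\Big)^t\chi^2(X_0)
\qquad\text{and}\qquad
\chi^2(X_t,\dots,X_{t+\ell})\leq2\Big(\frac k{k+r}\Big)^t\chi^2(X_0).
\end{equation}
If the walk is instead started from a pair $(X_{-1},X_0)$ with any joint distribution, then
\[
\chi^2(X_t,\dots,X_{t+\ell})\leq4\Big(\frac k{k+r}\Big)^t\chi^2(X_{-1},X_0).
\]
\end{theorem}

\begin{proof}
Write $\|f\|_V^2=\ip f{Vf}$ for $f\in H_0$. By \eqref{B}, (ii) and (iii),
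\[
T\leq\Pi\leq V\qquad\text{and}\qquad -T\leq b(I-\Pi)-\Pi\leq V .
\]
So the self-adjoint operator $V^{-1/2}TV^{-1/2}$ has norm at most one, that is, $\ip{Tf}{V^{-1}Tf}\leq\|f\|_V^2$. Using (i), and then $I\leq2V^{-1}$, we get
\[
\|Pf\|_V^2=\rho^2\ip{Tf}{V^{-1}Tf}\leq\rho^2\|f\|_V^2
\qquad\text{and}\qquad
\|Pf\|^2=\|Tf\|^2\leq2\|f\|_V^2 .
\]
A node function $x\in H_0$ has $Tx=x$, so $\|Px\|_V=\rho\|x\|$ by (iv). Also $\|\Pi f\|\leq\|f\|_V\leq\sqrt2\|f\|$ by (ii). Combining these, for $t\geq1$,
\begin{equation} \label{powers}
\|\Pi P^tx\|\leq\rho^t\|x\|,\qquad
\|P^{t+1}x\|\leq\sqrt2\,\rho^t\|x\|,\qquad
\|P^{t+1}f\|\leq2\rho^t\|f\| .
\end{equation}
These also hold for $t=0$, since $\|P\|\leq1$.

Let $\Pr(X_0=h)=\pi_h(1+x_h)$, so that $x\in H_0$ and $\chi^2(X_0)=\|x\|^2$. The likelihood ratio of $(X_0,X_1)$ with respect to equilibrium is $1+Sx=1+Px$. By \eqref{evolve}, that of $(X_t,X_{t+1})$ is $1+P^{t+1}x$, and that of $X_t$ is $1+\Pi P^tx$. The likelihood ratio of $(X_t,\dots,X_{t+\ell})$ equals that of its first two states, because the later transition probabilities cancel. So \eqref{main} follows from the first two bounds in \eqref{powers}. The last claim follows from the third, with $1+f$ the likelihood ratio of $(X_{-1},X_0)$.
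\end{proof}

Since $V$ does not involve $w$, the theorem remains true if $w$ varies in any prescribed way over the nodes and over time.

A uniformly chosen $X_0$ is always available, being the outcome of a jump. It has
\begin{equation} \label{uniform}
\chi^2(X_0)=\frac1N\sum_{h\in U}\frac{\bar d+r}{d_h+r}-1\leq\frac{\bar d}r\leq\frac{2k}r .
\end{equation}
Hence the entire sample path from time $t$ onwards is within total variation distance
\begin{equation} \label{TV}
\sqrt{\frac{\bar d}{2r}}\;\Big(\frac k{k+r}\Big)^{t/2}
\end{equation}
of a path at equilibrium. For a fixed starting node, $\chi^2(X_0)\leq N(1+2k/r)$, which costs a further $O((1+k/r)\log N)$ steps.

\subsection{Graphs of density two}

Theorem \ref{thm:main} applies to sparser graphs by taking $k=3$. The asymptotic rate \eqref{rho} in fact persists down to $k=2$. The proof separates real from non-real eigenvalues, as Kotani and Sunada (2000) do for the non-backtracking matrix. For the real ones it uses the interpolation familiar from Peskun orderings (see Andrieu and Livingstone, 2021).

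\begin{theorem} \label{thm:two}
Let $G$ have density at most $k$, where $k\geq2$. For any $r>0$ and $w\in[0,1]$, every eigenvalue of $P$ on $H_0$ has modulus at most $\rho$.
\end{theorem}

\begin{proof}
Here $b\leq\rho^2$. Allow complex values and let $Pf=zf$ with $0\neq f\in H_0$, so that $Tf=zSf$.

Suppose $z$ is not real. Both $\ip f{Tf}$ and $\ip f{Sf}$ are real, so both vanish. By \eqref{B} the spectrum of $T$ lies in $[-b,1]$, so $T^2\leq(1-b)T+bI$. Therefore $|z|^2\|f\|^2=\|Tf\|^2\leq b\|f\|^2$, and $|z|\leq\rho$.

Suppose $z$ is real and $|z|>\rho$, and take $f$ real. Since $\|B\|\leq b<|z|$, the self-adjoint operator $zS+\tau B$ is invertible for $0\leq\tau\leq1$. The node function $x=\Pi f$ equals $(zS+B)f$, so it is not zero. Let $f_\tau=(zS+\tau B)^{-1}x$. The derivative of $\ip x{f_\tau}$ in $\tau$ is $-\ip{f_\tau}{Bf_\tau}\leq0$. Since $f_1=f$ and $f_0=Sx/z$, Lemma \ref{lem:sparse} gives
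\[
\|x\|^2=\ip x{f_1}\leq\ip x{f_0}\leq\frac\rho{|z|}\|x\|^2<\|x\|^2 ,
\]
a contradiction.
\end{proof}

\subsection{Walks with more lags}

Zhang (2021) also proposes $q$-lagged walks, in which the next state depends on the tuple $\xi_t=(X_{t-q},\dots,X_t)$. We consider any time-homogeneous rule of the following form, for some $\Lambda\geq1$. Given $\xi_t$ with $X_t=h$, the walk jumps to a uniformly chosen node with probability $r/(d_h+r)$. Otherwise it moves to a neighbour of $h$, and no neighbour has conditional probability above $\Lambda/d_h$.

For instance, give conditional probability $w/d_h$ to each neighbour among the $q$ preceding states and share the rest equally among the other neighbours, choosing uniformly if there are no others. This rule has $\Lambda=q+1$. For general rules \eqref{pi} need not hold, and the operator argument is unavailable. Nevertheless, Lemma \ref{lem:sparse} still yields a burn-in that is free of $N$ and of the degrees.

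We use Harris' theorem in the form given by Hairer and Mattingly (2011, Theorem 1.3). Let a Markov kernel $Q$ and a function $\Psi\geq0$ satisfy $Q\Psi\leq\delta_0\Psi+K_0$, with $0<\delta_0<1$. Suppose $Q(\xi,\cdot)\geq\varepsilon\mu_*$ whenever $\Psi(\xi)\leq K$, for a probability distribution $\mu_*$, some $\varepsilon\in(0,1)$ and some $K>2K_0/(1-\delta_0)$. Then there are $\beta>0$ and $\gamma_0<1$, depending only on $(\delta_0,K_0,K,\varepsilon)$, such that $Q$ contracts the distance $\sum_\xi\{1+\beta\Psi(\xi)\}|\mu(\xi)-\mu'(\xi)|$ between probability distributions by the factor $\gamma_0$.

\begin{theorem} \label{thm:q}
For every $k>0$, $r>0$, $q\geq1$ and $\Lambda\geq1$ there are $C<\infty$ and $\gamma<1$ with the following property. For any such rule, in any graph of density at most $k$, the chain $\{\xi_t\}$ has a unique stationary distribution. The distribution of $\xi_t$ is within total variation distance $C\gamma^t$ of it if $X_0$ is uniform, and within $C\sqrt N\gamma^t$ for every initial tuple.
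\end{theorem}

\begin{proof}
Let $v=64\Lambda^2k$ and $W_{hj}=a_{hj}/(d_h+v)$. The matrix $W$ is self-adjoint for the weights $d_h+v$, and by Lemma \ref{lem:sparse} its norm is at most $1/(8\Lambda)$. So the series $\Phi=\sum_{n\geq0}(4\Lambda W)^n\mathbf 1$ converges, and its norm is at most twice that of $\mathbf 1$. Consequently,
\[
\Phi_h\geq1,\qquad \sum_{j\in\nu_h}\Phi_j\leq\frac{d_h+v}{4\Lambda}\,\Phi_h,\qquad
\frac1N\sum_h\Phi_h^2\leq\frac{4(\bar d+v)}v<9 .
\]
Given the past and a move along an edge from $h$, the mean of $\Phi$ at the next state is thus at most $(1+v/d_h)\Phi_h/4$.

Let $\alpha=\min(1,r/v)$, $\delta=4^{-\alpha}$ and $\Psi(\xi_t)=\Phi_{X_t}^\alpha$. Then $(1+v/d_h)^\alpha\leq1+r/d_h$, which is the reciprocal of the probability of not jumping. Jensen's inequality gives
\begin{equation} \label{drift}
E\big\{\Psi(\xi_{t+1})\,\mathbb I(\text{step $t+1$ is not a jump})\mid\xi_t\big\}\leq\delta\,\Psi(\xi_t),
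\end{equation}
which is trivially true at an isolated node. The mean of $\Psi$ after a jump is at most 3, so
\begin{equation} \label{drift2}
E\{\Psi(\xi_{t+1})\mid\xi_t\}\leq\delta\,\Psi(\xi_t)+3 .
\end{equation}

Put $K=7/(1-\delta)$, let $n$ be the least integer with $\delta^nK\leq1/2$, and let $Q$ be the kernel of $m=n+q$ steps. By \eqref{drift2}, $Q\Psi\leq\delta_0\Psi+K_0$ with $\delta_0=\delta^m$ and $K_0=3(1-\delta^m)/(1-\delta)$, and $K>2K_0/(1-\delta_0)$.

Suppose $\Psi(\xi_0)\leq K$. By \eqref{drift} and $\Psi\geq1$, the first jump occurs at a step $J\leq n$ with probability at least $1/2$. Let
\[
p=\frac1N\sum_h\frac r{d_h+r}\geq\frac r{2k+r}
\qquad\text{and}\qquad
\mu_*(h_0,\dots,h_q)=\frac1N\prod_{l=0}^{q-1}\frac r{Np\,(d_{h_l}+r)} ,
\]
where the inequality is Jensen's and $\mu_*$ is a probability distribution. Given the value of $J\leq n$, the probability that steps $J+1,\dots,m$ are all jumps and that $\xi_m=(h_0,\dots,h_q)$ is $p^{m-J}\mu_*(h_0,\dots,h_q)$. Hence $Q(\xi_0,\cdot)\geq\varepsilon\mu_*$ with $\varepsilon=\frac12\{r/(2k+r)\}^m$.

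Harris' theorem now applies, with constants that depend only on $(k,r,q,\Lambda)$. A stationary distribution exists because the state space is finite, and it is unique by the contraction. By \eqref{drift2}, the mean of $\Psi$ under it is at most $3/(1-\delta)$. As total variation distance does not increase with time, its value at time $t$ is at most
\[
\gamma_0^{\lfloor t/m\rfloor}\Big(2+\beta\,E\Psi(\xi_0)+\frac{3\beta}{1-\delta}\Big).
\]
Finally, $E\Psi(\xi_0)\leq3$ if $X_0$ is uniform, and $\Psi\leq3\sqrt N$ everywhere.
\end{proof}

\section{Estimation} \label{estimation}

We return to LRW \eqref{LRW} in a graph of density at most $k$, where $k\geq3$. We shall use
\[
\frac{1+\rho}{1-\rho}=\frac{(\sqrt{k+r}+\sqrt k)^2}r\leq2+\frac{4k}r
\qquad\text{and}\qquad \frac1{1-\rho}\leq2+\frac{2k}r .
\]

\subsection{Size of graph}

The capture-recapture estimator of $R$ in Zhang (2021) is based on two independent walks at equilibrium, through the weighted collision count
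\[
m=\sum_{s=1}^{n_x}\sum_{t=1}^{n_y}\frac{\mathbb I(X_s=Y_t)}{d_{X_s}+r},\qquad E(m)=\frac{n_xn_y}Z .
\]

\begin{corollary}
$\displaystyle \frac{\operatorname{Var}(m)}{E(m)^2}\leq\frac{N-1}{n_xn_y}\Big(2+\frac{4k}r\Big)^2$.
\end{corollary}

\begin{proof}
With the basis from Lemma \ref{lem:V}, $\mathbb I(h=j)/\pi_h=1+\sum_l\phi_l(h)\phi_l(j)$. Hence
\[
Zm-n_xn_y=\sum_{s,t}\sum_l\phi_l(X_s)\phi_l(Y_t).
\]
Let $\Gamma_t$ be the matrix with entries $E\{\phi_l(X_0)\phi_{l'}(X_t)\}$. By \eqref{powers} its operator norm is at most $\rho^{|t|}$. Therefore
\[
\operatorname{Var}(Zm)=\sum_{s,s',t,t'}\operatorname{tr}\big(\Gamma_{s'-s}\Gamma_{t'-t}^\top\big)
\leq(N-1)\,n_xn_y\Big(\frac{1+\rho}{1-\rho}\Big)^2 . \qedhere
\]
\end{proof}

Two walks of length of order $(1+k/r)\sqrt N$ thus estimate the normalising constant $Z$ to any fixed relative precision.

\subsection{Finite-order graph totals}

Let $F_t=F(X_t,\dots,X_{t+\ell})$ have mean $\theta$ and variance $\sigma^2$ at equilibrium. For instance, $F_t$ may be the incidence-weighted estimator of a motif total in Zhang (2021), formed with the exact equilibrium probability of the sequence. Let $\hat\theta$ be the mean of $F_{t_0},\dots,F_{t_0+n-1}$.

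\begin{corollary} \label{cor:var}
At equilibrium,
\[
\operatorname{Var}(\hat\theta)\leq\frac{1+\rho}{1-\rho}\,\frac{\sigma^2}n\quad\text{if }\ell=0,
\qquad
\operatorname{Var}(\hat\theta)\leq\Big(2\ell+7+\frac{8k}r\Big)\frac{\sigma^2}n\quad\text{if }\ell\geq1 .
\]
If instead $X_0$ is uniform, then for every $\ell$,
\[
|E(\hat\theta)-\theta|\leq\sigma\sqrt{\frac{2\bar d}r}\;\frac{\rho^{t_0}}{n(1-\rho)} .
\]
\end{corollary}

\begin{proof}
If $\ell=0$, the first bound in \eqref{powers} gives $|\operatorname{Cov}(F_0,F_t)|\leq\rho^t\sigma^2$, and we sum over the lags. If $t\geq\ell\geq1$, let $f$ be the conditional mean of $F_0-\theta$ given $(X_{\ell-1},X_\ell)$, and $g$ that of $F_t-\theta$ given $(X_t,X_{t+1})$. Both lie in $H_0$ and have norm at most $\sigma$. The pairs of successive states form a Markov chain, so
\[
|\operatorname{Cov}(F_0,F_t)|=|\ip{P^{t-\ell+1}f}g|\leq2\rho^{t-\ell}\sigma^2 .
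\]
Bounding the other covariances by $\sigma^2$ gives $n\operatorname{Var}(\hat\theta)\leq\{2\ell-1+4/(1-\rho)\}\sigma^2$. For the bias, the Cauchy--Schwarz inequality with \eqref{main} and \eqref{uniform} gives $|E(F_t)-\theta|\leq\sigma(2\bar d/r)^{1/2}\rho^t$, and we average over $t$.
\end{proof}

\section{Illustration} \label{illustration}

\subsection{Length of burn-in}

Table \ref{tab:burn} gives the number of steps after which \eqref{TV} is below $0.01$, using only $\bar d\leq2k$. For example, with $r=6$, eight steps suffice in every planar graph.

\begin{table}[ht]
\centering
\caption{Guaranteed burn-in from a uniform start, for any $N$ and any $w$}
\begin{tabular}{c|ccc} \toprule
 & $r=0.1$ & $r=1$ & $r=6$ \\ \midrule
$k=3$ & 385 & 36 & 8 \\
$k=10$ & 1389 & 121 & 21 \\ \bottomrule
\end{tabular} \label{tab:burn}
\end{table}

\subsection{Graphs that attain the rate}

For a positive integer $k$, let $G_n$ consist of two disjoint copies of the complete bipartite graph $K_{k,n}$. Call the $k$ nodes on the first side of each copy \emph{hubs}. Every edge contains a non-hub and every non-hub has degree $k$, so $G_n$ has density at most $k$.

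\begin{proposition} \label{prop:sharp}
Consider any walk in $G_n$ that, given its past, jumps to a uniform node with probability $r/(d_{X_t}+r)$ and otherwise moves to a neighbour chosen in any way. There is a distribution of $X_0$, other than $\pi$, such that for all $t$,
\[
\chi^2(X_t)\geq\Big(\frac k{k+r}\cdot\frac n{n+r}\Big)^t\chi^2(X_0),
\]
where the divergence is taken from the distribution $\pi_h$ in \eqref{pi}.
\end{proposition}

\begin{proof}
Let $\eta=\sqrt{n/(n+r)}$. Let $x$ equal $\eta$ at the hubs and $\rho$ at the other nodes of the first copy, with opposite signs in the second. A jump gives $x$ mean zero. The conditional mean of $x(X_{t+1})$ given the past is therefore $\pm\eta^2\rho$ at a hub and $\pm\rho^2\eta$ elsewhere, which is $\eta\rho\,x(X_t)$ in both cases. Take $\Pr(X_0=h)=\pi_h(1+x_h)$. Then $\chi^2(X_0)=\|x\|^2$ and $E\,x(X_t)=(\eta\rho)^t\|x\|^2$. The Cauchy--Schwarz inequality gives $\{E\,x(X_t)\}^2\leq\chi^2(X_t)\|x\|^2$, and the claim follows.
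\end{proof}

Letting $n\to\infty$ shows that, for every integer $k\geq3$ and all $r$, $w$ and $t$, the supremum of $\chi^2(X_t)/\chi^2(X_0)$ over initial distributions and graphs of density at most $k$ is \emph{exactly} $\{k/(k+r)\}^t$. No walk with the same jump probabilities has a smaller worst case, however many lags it uses. The same function $x$ shows that Theorem \ref{thm:two} is sharp for every integer $k\geq2$. Its autocorrelations are $(\eta\rho)^t$, so the factor $(1+\rho)/(1-\rho)$ in Corollary \ref{cor:var} is sharp too.

\subsection{An exception at density one}

Let $G$ be the 4-cycle, which has density one, and let $w=0$. Let the node function $x$ take the values $1,0,-1,0$ around the cycle, and put $y(i,h)=a_{ih}x_i$. The values of $x$ sum to zero over $U$ and over each $\nu_h$. Hence $\Pi Sx=0$ and $BSx=by$. Also $BSy=0$ and $\Pi Sy=2(1+r/4)x/(2+r)$. It follows that
\[
(TS)^2x=-\frac{4+r}{(2+r)^2}\,x .
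\]
As $TS$ is the adjoint of $P$, the latter has an eigenvalue on $H_0$ of squared modulus $(4+r)/(2+r)^2$. This exceeds $1/(1+r)$ for every $r>0$. Among the positive integers, the rate \eqref{rho} is therefore valid for all $w$ precisely when $k\geq2$.

\section{Some remarks on future research} \label{remark}

For $2\leq k<3$ we have proved the rate \eqref{rho} only asymptotically. We do not know whether the first inequality in \eqref{main} holds there with constant one, nor what the exact worst-case rate is when $k$ is not an integer.

The constants in Theorem \ref{thm:q} come from a crude minorisation. By Proposition \ref{prop:sharp}, no $q$-lagged rule can have a better worst-case rate than \eqref{rho} for integer $k$. It would be useful to know which rules attain it. Theorem \ref{thm:q} also gives no formula for the stationary distribution of a general $q$-lagged walk, which would be needed for estimation.

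\end{document}
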